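# Online Smoothness Tuning for Nonparametric Contextual Bandits: Minimax Regret without Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric contextual bandit, the mean reward of each arm is an unknown $\beta$-Hölder function of a $d$-dimensional context. Minimax optimal policies take $\beta$ as a hyperparameter, and adapting to it is commonly regarded as impossible unless the rewards are self-similar. We show that this assumption is usually unnecessary. Our policies have two layers: the bottom layer learns separately in each cell of a partition, and the top layer tunes the partition online by trying finer resolutions on a few random cells. Without a margin condition, one policy attains the minimax regret $\tilde O(T^{(\beta+d)/(2\beta+d)})$ for all $\beta>0$, in every dimension. Under a margin condition with exponent $\alpha$, and for $d\ge2$, one policy attains the minimax regret $\tilde O(T^{1-\beta(1+\alpha)/(2\beta+d)})$ for all $\beta\le1$ and $\alpha\le 1/\beta$, knowing neither. For $d=1$ adaptation can have a polynomial price, and we determine its exponent with matching upper and lower bounds.

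## 1 Introduction

Contextual bandits model repeated decisions made with side information, such as choosing a treatment for a patient or an article for a reader (Woodroofe, 1979; Li et al., 2010). In each of $T$ rounds the agent sees a context, pulls one of $K$ arms, and observes the reward of that arm only.

The nonparametric version assumes only that the mean rewards are $\beta$-Hölder on $[0,1]^d$. Often a margin condition with exponent $\alpha$ is added, which limits how frequently two arms are nearly tied. The minimax regret is of order $T^{1-\beta(1+\alpha)/(2\beta+d)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; for $\beta>1$, under further regularity conditions, Hu et al., 2022). The policies attaining it set their bandwidth from $\beta$, which is rarely known. If the bandwidth is too small, they explore too much. If it is too large, they discard an arm on a region where it is sometimes optimal, and then stop collecting the data that would reveal the mistake.

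Gur et al. (2022) proved that for certain pairs of smoothness levels no policy is rate-optimal for both. They recovered adaptivity by assuming that the rewards are self-similar, and later work has adopted this assumption (Cai et al., 2024). Three issues remain. 1) Their examples of impossibility are one-dimensional and rely on a margin condition, so most parameter values are undecided. 2) Where adaptation is impossible, its exact price is unknown. 3) General model selection does not close the gap. A master that guarantees $\tilde O(\sqrt T)$ regret against the coarsest partition pays for the number of cells of a finer one, rather than its square root. This gives $T^{(\beta+2d)/(2\beta+2d)}$ when $\alpha=0$.

In tuning a hyperparameter online, our policies resemble the double-layer framework of Kang et al. (2024) for generalized linear bandits. There, a top layer treats hyperparameter values as arms and scores them by the rewards they earn during the interaction, using zooming, removal and restarts. Their regret decomposition isolates a difficulty of that approach: the history that a candidate value actually sees differs from the one it would have generated alone. For a learner that works cell by cell, this difference can be removed. We try a candidate on a random set of *cells* instead of a random set of *rounds*. In a selected cell the candidate learns as fast as it would alone, while we pay for only a small fraction of its exploration. A coarse partition can cause large regret only by being wrong in many places, and then a few random cells expose it.

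Our contributions are as follows.

1) We tune the bandwidth online and match the best trade-off between approximation and estimation error, up to logarithmic factors. This gives minimax regret for all $\beta>0$ simultaneously when $\alpha=0$.

2) For $\beta\le1$ we give a zooming algorithm that also adapts to the margin. For $d\ge2$ it is minimax optimal, up to logarithmic factors, on the whole range $\alpha\beta\le1$.

3) For $d=1$ we prove a matching lower bound, which identifies the price of adaptation.

**Notations:** We write $[K]=\{1,\dots,K\}$ and $\ell=\ln T$. A *side* is a number $h\in\{1,\frac12,\frac14,\dots\}$. The *cubes* of side $h$ are the $h^{-d}$ members of the regular partition of $[0,1]^d$. Lebesgue measure is $|\cdot|$. The notation $\tilde O$ hides powers of $\ell$ and constants depending on the model parameters of Section 3.

## 2 Related Work

Rigollet and Zeevi (2010) analyzed UCB on a fixed partition and proved the minimax lower bound. Perchet and Rigollet (2013) introduced adaptively binned elimination, which adapts to $\alpha$ when $\beta$ is known. The bottom layer of our Algorithm 2 is a phased version of their policy. Qian and Yang (2016), Gur et al. (2022) and Cai et al. (2024) adapt to $\beta$ under conditions of self-similarity type, which make $\beta$ estimable. Our policies never estimate $\beta$, and roughness that they miss is shown to be harmless. For continuum-armed bandits, unknown smoothness has a polynomial price (Locatelli and Carpentier, 2018; Hadiji, 2019). Foster et al. (2020) remarked that such lower bounds do not seem to transfer to contextual problems.

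General model selection methods (Agarwal et al., 2017; Pacchiano et al., 2020) and online tuners (Ding et al., 2022; Kang et al., 2024) divide the rounds among the candidates. Marinov and Zimmert (2021) proved that selection among general policy classes has a price. Foster et al. (2019) and Krishnamurthy et al. (2021) enlarge the model when a misspecification test fails. We use the same outer loop with a different test. Our random checks at many scales are a spatial analogue of those used to detect changes over time by Auer et al. (2019) and Wei and Luo (2021). They also resemble property testing of Lipschitz functions (Jha and Raskhodnikova, 2013). Trading the number of sampled items against the effort spent on each is familiar from Hyperband (Li et al., 2018).

## 3 Preliminaries

The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are IID, with $X_t\in[0,1]^d$ and $Y_t(a)\in[0,1]$. The law $P$ of $X_t$ is unknown and has a density with values in $[1/\rho,\rho]$. The agent sees $X_t$, pulls $a_t$, and observes $Y_t(a_t)$. Let
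$$f_a(x)=\mathbb E[Y_t(a)\mid X_t=x],\qquad \Delta_a(x)=\max_b f_b(x)-f_a(x),\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(X_t).$$

The class $\mathcal P(\beta,\alpha)$ consists of the instances satisfying two conditions for every arm $a$.

- **Smoothness.** Let $q=\lceil\beta\rceil-1$. The partial derivatives of $f_a$ of orders $1,\dots,q$ are bounded by $L$. Each derivative $\varphi$ of order $q$ satisfies $|\varphi(x)-\varphi(y)|\le L\|x-y\|_\infty^{\beta-q}$. For $\beta\le1$ this is the usual Hölder condition on $f_a$.
- **Margin.** $P(0<\Delta_a(X)\le u)\le C_0u^\alpha$ for all $u>0$.

We take $C_0\ge1$, so the margin condition is vacuous for $\alpha=0$. For $\beta\le1$ the customary range is $\alpha\beta\le1$, because with two arms and $\alpha\beta>1$ a single arm is optimal everywhere. Define
$$\zeta(\beta)=1-\frac{\beta(1+\alpha)}{2\beta+d}=\frac{\beta+d-\alpha\beta}{2\beta+d},\qquad \kappa(\beta)=\frac{\beta+d}{\beta+d-\alpha\beta}.$$
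The benchmark with known smoothness is $T^{\zeta(\beta)}$. In particular, for $\beta\le1$, $0<\alpha\beta<1$ and sufficiently large $L,C_0$, every policy has regret $\Omega(T^{\zeta(\beta)})$ on some instance of $\mathcal P(\beta,\alpha)$ (Rigollet and Zeevi, 2010).

Our algorithms know $T$, $K$ and $d$. They use none of $\beta,\alpha,L,C_0,\rho$.

## 4 Main Results

We first tune a single bandwidth, which suffices without a margin condition. We then tune the smoothness parameter of a zooming algorithm to obtain fast rates, and show that the resulting bound is tight.

### 4.1 Online Bandwidth Tuning on Random Cells

Let $\Pi$ be a finite set of policies $[0,1]^d\to[K]$ that contains the constant ones. For a cube $c$ and a possibly randomized policy $\pi$, let $V_c(\pi)$ be the expected reward of $\pi$ given $X\in c$. Put $V_c^*=\max_{\pi\in\Pi}V_c(\pi)$. The approximation error of bandwidth $h$ is
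$$A(h)=\mathbb E\max_a f_a(X)-\sum_{c\text{ of side }h}P(c)V_c^*.$$
It does not increase when $h$ is halved.

The *local learner* is Exp4.P (Beygelzimer et al., 2011) with confidence parameter $T^{-5}$. Its experts are $\Pi$ and the uniform policy, and it starts afresh at every use. Set
$$\Gamma=\ell^2K\ln|\Pi|,\qquad v_m=\sqrt{\frac\Gamma m},\qquad m(h,n)=\Big\lfloor \frac{nh^d}{\ell}\Big\rfloor,\qquad \epsilon(h,n)=\sqrt{\frac{2\Gamma\ell}{nh^d}}.$$

**Algorithm 1: Cell-wise Online Tuning**

Start in state $(h,n)=(1,1)$. Repeat the following until round $T$, writing $\epsilon=\epsilon(h,n)$.

1. **Training** (one block of $n$ rounds). If $m(h,n)<\Gamma$, play arm 1. Otherwise, in each cube of side $h$, run the learner for the first $m(h,n)$ visits and then play the average of its policies. These averages form the *incumbent* $\pi$. Where no run was completed, $\pi$ plays arm 1.
2. **Trials.** For each side $h'\le h$ and each power of two $m\in[\Gamma,m(h',n)]$, play one block of $n$ rounds:
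   - Select each cube of side $h'$ independently with probability $p=\min\{1,\ell^2v_mh'^d/\epsilon\}$.
   - In each selected cube, run the learner for the first $m$ visits. Play $\pi$ in all other rounds.
   - Flag a selected cube if the learner's average reward exceeds the average over the next $m$ visits by more than $3v_m$. A cube with fewer than $2m$ visits is not flagged.
   - The score of the block is $S=v_mh'^d\cdot\#\{\text{flagged cubes}\}/p$.
3. **Restart.** If some score exceeds $\ell\epsilon$, halve $h$. Otherwise double $n$.

**Theorem 4.1.** *For arbitrary measurable mean rewards, Algorithm 1 satisfies*
$$R(T)\le\tilde O\Big(\inf_h\Big\{TA(h)+\sqrt{KT\,h^{-d}\ln|\Pi|}\Big\}\Big).$$
*The hidden factor depends only on $\ell$, $d$ and $\rho$.*

The expression in braces is the usual guarantee for running the learner with the fixed bandwidth $h$. Hence tuning costs only logarithmic factors.

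**Corollary 4.2.** *Let $\Pi$ consist of the rules $x\mapsto\arg\max_a Q_a(x)$, with ties broken by index, where each $Q_a$ is a polynomial of degree at most $\lceil\ell\rceil$ with coefficients in $\{i/T:i\in\mathbb Z,\ |i|\le T^2\}$. For every $\beta>0$, Algorithm 1 has regret $\tilde O(T^{(\beta+d)/(2\beta+d)})$ on $\mathcal P(\beta,0)$.*

The proofs are in Appendix A.

### 4.2 Audited Zooming with Restarts

Now let $\beta\le1$. The hyperparameter is a guess $s\in(0,1]$ of the smoothness. A *run* with guess $s$ consists of phases of lengths $n=1,2,4,\dots$, and we name each phase by its length. Let $h_n$ be the largest side not exceeding $n^{-1/(2s+d)}$. The cubes of side $h_n$ are the *cells* of phase $n$. Let $\mathcal H_n$ be the set of sides in $[n^{-1/d}/2,\,h_n]$, and put
$$w_n(c)=\frac{\ell}{\sqrt{n|c|}},\qquad G_n=2^{d/2}\ell\, n^{-s/(2s+d)}.$$
Then $h_n\in\mathcal H_n$, and $w_n(c)\le G_n$ for every cell $c$ of phase $n$.

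When an arm $a$ is removed from some cells at the end of phase $m$, the union $D$ of those cells is recorded as a *patch*. Its arm is $a_D=a$, its level is $G_D=G_m$, and its weight is $\lambda_D=|D|G_D$.

**Algorithm 2: Audited Zooming with Restarts**

The input is an audit budget $B\in[1,T]$. Start with $s=1$. Each run begins with all arms active everywhere and no patches. Phase $n$ proceeds as follows.

1. **Audit.** For every patch $D$ and every cube $c\subseteq D$ with side in $\mathcal H_n$, mark $(a_D,c)$ independently with probability $p_D=\min\{1,B/(n\lambda_D)\}$. A pair $(a,c)$, with the side of $c$ in $\mathcal H_n$, is *open* if it is marked or if $a$ is active on $c$.
2. **Selection.** In each of $n$ rounds, draw $b_t$ uniformly from $[K]$. Pull $b_t$ if $(b_t,c)$ is open for some $c\ni X_t$. Otherwise pull any arm active at $X_t$.
3. **Estimation.** For each open pair, let $\hat f_a^n(c)$ be the mean reward over the rounds of this phase with $b_t=a$ and $X_t\in c$. An empty mean is $0$.
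4. **Restart.** Consider every open pair $(a,c)$ and every phase $m\le n$ of this run in which $a$ was active on the phase-$m$ cell $c^+\supseteq c$. The phase *passes* if all of them satisfy
$$|\hat f_a^n(c)-\hat f_a^m(c^+)|\le 2G_m+w_n(c).\tag{1}$$
   Otherwise set $s\leftarrow(1-1/\ell)s$ and start a new run.
5. **Removal.** In each cell $c$, remove every active arm $a$ with $\hat f_a^n(c)<\max_{b\text{ active}}\hat f_b^n(c)-8\ell G_n$, and record the new patches.

The role of the budget is as follows. Checking one cube to accuracy $v$, for an arm whose gap is at most about $v$, costs about $1/v$. So the budget pays for about $Bv$ such cubes. An error of size $v$ escapes only if it occupies at most about a fraction $1/(Bv)$ of its patch, and then it costs about $1/B$ per round. The margin condition improves this to $B^{-\kappa}$.

**Theorem 4.3.** *For all $\beta\in(0,1]$ and $\alpha\ge0$ with $\alpha\beta\le d$, Algorithm 2 satisfies*
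$$R(T)\le\tilde O\big(T^{\zeta(\beta)}+B+TB^{-\kappa(\beta)}\big)\quad\text{on }\mathcal P(\beta,\alpha),$$
*uniformly in $B\in[1,T]$.*

The proof is in Appendix B. One budget serves all parameter values.

**Corollary 4.4.** *With $B=T^{3/8}$, the regret in Theorem 4.3 is $\tilde O(T^{\zeta(\beta)}+T^{3/8})$. If $d\ge2$, this is $\tilde O(T^{\zeta(\beta)})$ for all $\beta\le1$ and $\alpha\le1/\beta$.*

*Proof.* Since $\beta\le d$, we have $\kappa\zeta=(\beta+d)/(2\beta+d)\ge2/3$. Hence $\frac38\kappa\ge\frac1{4\zeta}\ge1-\zeta$, so $TB^{-\kappa}\le T^\zeta$. If $\alpha\beta\le1\le d/2$, then $\zeta\ge1/2$. ∎

### 4.3 The Price of Adaptation in One Dimension

For $d=1$ the last term of Theorem 4.3 can dominate, and no policy avoids it.

**Theorem 4.5.** *Let $d=1$, $0<\beta<\gamma\le1$, $0\le\alpha\le1/\gamma$, $L\ge1$ and $C_0\ge6\cdot8^\alpha$. There are constants $B_0,c_0>0$ such that the following holds whenever $B_0\le B\le c_0T^{\zeta(\beta)}$. If a policy has $R(T)\le B$ throughout $\mathcal P(\gamma,\alpha)$, then on some instance of $\mathcal P(\beta,\alpha)$ it has*
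$$R(T)\ge \frac{T\,(100B)^{-\kappa(\beta)}}{128}.$$

The proof is in Appendix C.

**Corollary 4.6.** *In the setting of Theorem 4.5, let $\alpha>0$ and let $L,C_0$ be sufficiently large. Among policies with regret $\tilde O(T^{\zeta(\gamma)})$ on $\mathcal P(\gamma,\alpha)$, the best regret exponent on $\mathcal P(\beta,\alpha)$ is*
$$\max\{\zeta(\beta),\ 1-\kappa(\beta)\zeta(\gamma)\}.$$
*One policy attains it for all $\beta<\gamma$ simultaneously. In particular, both minimax rates are attainable together, up to logarithmic factors, if and only if $\zeta(\gamma)\ge\frac{\beta(1+\alpha)}{1+\beta}\,\zeta(\beta)$.*

*Proof.* The lower bound combines Theorem 4.5 with the minimax bound in Section 3. For the upper bound, use Algorithm 2 with $B=T^{\zeta(\gamma)}$. It has the required regret on $\mathcal P(\gamma,\alpha)$ because $1-\kappa(\gamma)\zeta(\gamma)=\gamma/(2\gamma+1)\le\zeta(\gamma)$. The last claim follows by rearranging. ∎

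For example, take $\gamma=0.15$, $\beta=0.075$ and $\alpha=6.6$. The exponent with known smoothness is about $0.504$, and the lower bound of Gur et al. (2022) is about $0.58$. The exact exponent is about $0.772$.

## 5 Conclusion

We tuned the resolution of a nonparametric contextual bandit online by testing alternatives on random cells. Unknown smoothness then costs only logarithmic factors in two broad cases: for every $\beta>0$ without a margin condition, and for $\beta\le1$ with a margin condition when $d\ge2$. For $\beta\le1$ and $d=1$ we determined the exact exponent of the price.

**Limitations and future works:** We do not treat fast rates with $\beta>1$ and $\alpha>0$, where the known-smoothness theory already uses additional assumptions on the decision regions. Our logarithmic factors are large, the context density must be bounded above and below, and we report no experiments. Algorithm 2 runs in time polynomial in $T$, whereas the policy class in Corollary 4.2 has quasi-polynomial size.

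## Appendix A: Proof of Theorem 4.1

In Appendices A and B we assume that $T$ exceeds a constant depending on the model parameters. For smaller $T$ the claims follow from $R(T)\le T$. Lengths double from $1$, so every block or phase that starts has $n\le T$.

### A.1 Useful Lemmas

We use the following guarantee (Beygelzimer et al., 2011, Theorem 2). Suppose there are $N$ experts, one of them uniform, and $\ln(N/\delta)\le Km$. With probability at least $1-\delta$, the total reward of Exp4.P over $m$ rounds is at least that of the best expert minus $6\sqrt{Km\ln(N/\delta)}$.

For $m\ge\Gamma$, the policy $\pi_i$ used in round $i$ is a mixture of the experts and the uniform policy. Since $\Pi$ contains the constant policies, $\pi_i$ is a mixture of members of $\Pi$. Thus $V_c(\pi_i)\le V_c^*$ for every cube $c$.

**Lemma A.1.** *Let $\Gamma\le m\le T$, and run the learner on $m$ visits to a cube $c$. With probability at least $1-T^{-4}$, both its average reward and $\frac1m\sum_iV_c(\pi_i)$ are within $v_m$ of $V_c^*$. With the same probability, the average reward of a fixed policy $\pi$ over $m$ visits is within $v_m$ of $V_c(\pi)$.*

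*Proof.* Successive visits to $c$ are IID from the conditional law. By the Azuma–Hoeffding inequality, the learner's total reward is within $O(\sqrt{m\ell})$ of $\sum_iV_c(\pi_i)$, except with probability $T^{-5}$. The corresponding statement holds for any fixed policy, including a maximizer of $V_c$. Combine these facts with the Exp4.P guarantee and $V_c(\pi_i)\le V_c^*$. The total error is $O(\sqrt{Km\ell\ln|\Pi|})$, which is at most $mv_m$. ∎

For the incumbent $\pi$, let $r(\pi)=\mathbb E\,\Delta_{\pi(X)}(X)$ and $g(c)=V_c^*-V_c(\pi)$. On a cube of side $h'\le h$, the incumbent is a mixture of members of $\Pi$. Hence
$$0\le g(c)\le1,\qquad \sum_{c\text{ of side }h'}P(c)g(c)=r(\pi)-A(h').\tag{2}$$

In a trial block $(h',m)$, let $N_i$ be the number of cubes of side $h'$ with $g(c)>iv_m$, and let $Z_i$ be the number of these that are selected. Call a completed block *clean* if the following hold, where applicable:

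- Every cube receives the visits needed for its runs.
- The conclusions of Lemma A.1 hold for all of these runs.
- $pN_i/2-\ell^2\le Z_i\le2pN_i+\ell^2$ for $i\in\{1,5\}$.

A cube that needs at most $2m$ visits expects at least $\ell m/\rho$, and $m\ge\Gamma\ge\ell^2$. A block that uses the learner has at most $T$ cubes. By Chernoff bounds and Lemma A.1, a block fails to be clean with conditional probability $O(T^{-3})$.

Halving requires a trial, and therefore $h^d\ge1/T$. So there are $O(\ell)$ states and $O(\ell^3)$ blocks. All completed blocks are clean with probability at least $1-1/T$.

**Lemma A.2.** *Consider a state $(h,n)$ whose completed blocks are clean, and let $\epsilon=\epsilon(h,n)$.*

*(a) After training, $A(h)\le r(\pi)\le A(h)+\epsilon$.*

*(b) If $h$ is halved, then $A(h)\ge\epsilon$.*

*(c) If $n$ is doubled, then $A(h)\le A(h')+\ell^3\epsilon(h',n)$ for every side $h'$.*

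*Proof.* (a) The first inequality is (2) with $h'=h$. If $m(h,n)<\Gamma$, then $\epsilon>1$ and the second is trivial. Otherwise $g(c)\le v_{m(h,n)}\le\epsilon$ on every cube of side $h$.

(b) In a selected cube, the observed difference of averages is within $2v_m$ of $g(c)$. So the number of flags lies between $Z_5$ and $Z_1$. If $p<1$, then $v_mh'^d\ell^2/p=\epsilon$. If $p=1$, then $Z_i=N_i$. In both cases
$$\tfrac12v_mh'^dN_5-\epsilon\le S\le2v_mh'^dN_1+\epsilon.\tag{3}$$
By (2) and (a), $v_mh'^dN_1\le\rho\,r(\pi)\le\rho(A(h)+\epsilon)$. Thus $S>\ell\epsilon$ implies $A(h)\ge\epsilon$ once $\ell\ge4\rho+1$.

(c) For $h'>h$ the claim follows from monotonicity. If $m(h',n)<2\Gamma$, then $\epsilon(h',n)>1/2$ and the claim is trivial.

Otherwise the values $v_m$ tried at side $h'$ form a geometric sequence of ratio $\sqrt2$ with at most $2\ell$ terms. The largest exceeds $1/\sqrt2$, and the smallest is at most $\sqrt2\,\epsilon(h',n)$. So each cube satisfies either $g(c)\le8\epsilon(h',n)$, or $5v_m<g(c)\le8v_m$ for some tried $m$.

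All scores are at most $\ell\epsilon$, so (3) gives $v_mh'^dN_5\le4\ell\epsilon$ for every tried $m$. By (a) and (2),
$$A(h)-A(h')\le\sum_cP(c)g(c)\le8\epsilon(h',n)+2\ell\cdot8\rho\cdot4\ell\epsilon\le\ell^3\epsilon(h',n).\qquad∎$$

### A.2 Proof of Theorem 4.1

Let $\Psi(n)=\inf_{h'}\{A(h')+\epsilon(h',n)\}$. We claim that every state $(h,n)$ reached through clean blocks satisfies
$$A(h)\le\sqrt2\,\ell^3\Psi(n),\qquad \epsilon(h,n)\le2^{d/2}\Psi(n).\tag{4}$$

The first bound is trivial for $n=1$. Otherwise the last doubling occurred at a state $(h_0,n/2)$ with $h_0\ge h$, and Lemma A.2(c) applies.

For the second bound, any $h'\le h$ has $\epsilon(h',n)\ge\epsilon(h,n)$. If $h'\ge2h$, then the side $2h$ was halved at some $n_0\le n$. Lemma A.2(b) gives
$$A(h')\ge A(2h)\ge\epsilon(2h,n_0)\ge2^{-d/2}\epsilon(h,n).$$
This proves (4).

Now condition on a clean past and consider the next block. A run of the learner has expected total shortfall $\mathbb E\sum_i(V_c^*-V_c(\pi_i))\le2mv_m$. The summands are nonnegative, so this also covers an unfinished run.

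For a training block, Lemma A.1 gives expected regret $nA(h)+O(n\epsilon)$.

For a trial block, playing $\pi$ throughout would cost at most $nr(\pi)$. Since $V_c(\pi)\le V_c^*$, each selected cube adds at most $2mv_m$ in expectation. The expected number of selected cubes is at most $\ell^2v_m/\epsilon$. The added regret is therefore at most $2\ell^2\Gamma/\epsilon\le2\ell^2n\epsilon$.

By (4), each block costs $\tilde O(n\Psi(n))\le\tilde O(T\Psi(T))$. There are $O(\ell^3)$ blocks, and those following an unclean block contribute at most $T\cdot(1/T)$ in expectation. ∎

### A.3 Proof of Corollary 4.2

We have $\ln|\Pi|=O(K\ell^{d+1})$. On a cube of side $h$, the Taylor polynomial of $f_a$ of degree $\lceil\beta\rceil-1$ has error $O(h^\beta)$ and bounded coefficients. Rounding the coefficients adds $O(1/T)$. The associated member of $\Pi$ loses at most twice the total error at each point. Thus $A(h)=O(h^\beta+1/T)$. Apply Theorem 4.1 with $h\asymp T^{-1/(2\beta+d)}$. ∎

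## Appendix B: Proof of Theorem 4.3

Write $\zeta=\zeta(\beta)$ and $\kappa=\kappa(\beta)$, and put
$$\delta_n=n^{-\beta/(2\beta+d)},\qquad\eta_n=\ell^3\delta_n.$$
Let $\bar f_a(c)=\mathbb E[f_a(X)\mid X\in c]$. If $a$ is active at $x$ in phase $m$, let $\hat f_a^m(x)$ be its estimate on the phase-$m$ cell containing $x$. Let $M_m(x)$ be the largest of these estimates.

For a patch $D$ created in phase $m$, define its error at $x\in D$ by
$$E_D(x)=|f_{a_D}(x)-\hat f^m_{a_D}(x)|\le1.$$
Let $\bar h_n$ be the largest side not exceeding $\min\{n^{-1/(2s+d)},n^{-1/(2\beta+d)}\}$. It belongs to $\mathcal H_n$. In a phase $n>m$, call a cube of side $\bar h_n$ in $D$ *bad* if it contains a point with $E_D>2G_D+\eta_n$.

A run has at most $2\ell$ phases and $2K\ell$ patches, and $|\mathcal H_n|\le2\ell$.

### B.1 Useful Lemmas

Call a completed phase $n$ *clean* if both of the following hold:

- Every open pair satisfies $|\hat f_a^n(c)-\bar f_a(c)|\le w_n(c)$.
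- Every earlier patch $D$ with at least $3\ell/p_D$ bad cubes has one of them marked for $a_D$.

**Lemma B.1.** *All completed phases are clean with probability at least $1-1/T$.*

*Proof.* The first condition is trivial if $n|c|\le\ell^2$. Otherwise, condition on the past and the marks. The pair receives at least $n|c|/(2K\rho)$ samples, except with probability $e^{-\ell^2/(8K\rho)}$. Given their number, the samples are IID with mean $\bar f_a(c)$. Hoeffding's inequality then bounds the failure probability by $2e^{-\ell^2/(K\rho)}$.

The bad cubes are determined before the marks are drawn. So the second condition fails for a given patch with probability at most $(1-p_D)^{3\ell/p_D}\le T^{-3}$. Take a union bound over at most $T$ phases, each with $O(T)$ pairs and at most $2K\ell$ patches. ∎

In the next four lemmas, all completed phases are assumed clean.

**Lemma B.2.** *Every run that starts has $s\ge\beta-1/\ell$, and there are $O(\ell)$ runs. In each of them,*
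$$(8\ell+2)G_n\le\eta_n.\tag{5}$$
*Suppose phase $n$ passes, and $(a,c)$ is open in it with $c$ of side $\bar h_n$. If $x\in c$ and $a$ was active at $x$ in phase $m\le n$, then*
$$|f_a(x)-\hat f_a^m(x)|\le2G_m+\eta_n.\tag{6}$$

*Proof.* If $s\le\beta$, the oscillation of $f_a$ on a phase-$m$ cell is at most $Lh_m^s\le G_m$. The two estimates in (1) have errors at most $w_n(c)$ and $G_m$. So every phase of such a run passes. It follows that $s\ge(1-1/\ell)\beta$ always, and that there are at most $2+\ell\ln(1/\beta)$ runs.

Since $s\ge\beta-1/\ell$ and $n\le T$, we have $n^{-s/(2s+d)}\le e\,\delta_n$ and $\bar h_n\ge n^{-1/(2\beta+d)}/(2e^2)$. The first inequality gives (5). The second gives $w_n(c)=O(\ell\delta_n)$.

By smoothness, cleanness and (1), the left side of (6) is at most $L\bar h_n^\beta+2w_n(c)+2G_m$. This proves (6). ∎

For the rest of this subsection, fix a run in which phase $n$ has just passed and its removals have been made. Write $M=M_n$, and call the arms that are still active *survivors*.

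**Lemma B.3.** *Every survivor $b$ at $x$ satisfies $|f_b(x)-M(x)|\le2\eta_n$. If a patch $D$ was created in phase $m$ and $x\in D$, then*
$$3\ell G_D\le M(x)-\hat f^m_{a_D}(x)\le12\ell G_D.\tag{7}$$
*Moreover, $\lambda_D\le\rho\int_D\Delta_{a_D}\,dP$.*

*Proof.* A survivor has $|\hat f_b^n(x)-M(x)|\le8\ell G_n$. The first claim follows from (6) with $m=n$, together with (5).

For phases $j<k\le n$, test (1) gives $|\hat f_b^k(x)-\hat f_b^j(x)|\le3G_j$ for every arm $b$ active at $x$ in phase $k$. Hence $M_k\le M_j+3G_j$. The maximizer in phase $j$ remains active in phase $2j$, so $M_{2j}\ge M_j-3G_j$. Iterating at most $\log_2T$ times gives $M\ge M_m-5\ell G_m$. The removal rule now yields the lower bound in (7).

No arm is removed in phase $1$, because $8\ell G_1>1$. So $a_D$ survived phase $m/2$, and
$$M-\hat f^m_{a_D}\le(M_{m/2}+3G_{m/2})-(\hat f^{m/2}_{a_D}-3G_{m/2})\le(8\ell+6)G_{m/2}\le12\ell G_m.$$
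Here we used $G_{m/2}\le\sqrt2\,G_m$.

Finally, on each cell $c$ of $D$, the phase-$m$ maximizer $b$ satisfies $\bar f_b(c)-\bar f_{a_D}(c)\ge(8\ell-2)G_m\ge G_m$. Thus $\int_D\Delta_{a_D}dP\ge G_DP(D)\ge\lambda_D/\rho$. ∎

**Lemma B.4.** *For every patch $D$ and every power of two $k\le n$,*
$$P\big(x\in D:\ E_D(x)>2G_D+\eta_k\big)\le\frac{3\rho\ell\,\lambda_D}{B\,\delta_k^2}\,\mathbf 1\{k\lambda_D>B\}.$$

*Proof.* Let $D$ be created in phase $m$. If $k\le m$, then (6) for phase $m$ gives $E_D\le2G_D+\eta_m\le2G_D+\eta_k$ on all of $D$. So the set is empty.

Let $k>m$. Phase $k$ passed, so by (6) none of its bad cubes was marked. If $k\lambda_D\le B$, then all cubes were marked, and the set is empty. Otherwise, by cleanness, there were fewer than $3\ell k\lambda_D/B$ bad cubes. Each has probability at most $\rho\bar h_k^d$, and $k\bar h_k^d\le\delta_k^{-2}$. ∎

We use the margin condition in the following form. If $\Delta_a\le v+\psi$ on a set $U$, where $v>0$ is a constant and $\psi\ge0$ is a function, then
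$$\int_U\Delta_a\,dP\le C_0(2v)^{1+\alpha}+2\int_U\psi\,dP.\tag{8}$$
Indeed, at each point of $U$, either $\Delta_a\le2v$ or $\Delta_a\le2\psi$.

Put $u=\max\{\eta_n,\ell^{10}/B\}$, and collect the large errors in
$$\phi(x)=\sum_{D\ni x}E_D(x)\,\mathbf 1\big\{E_D(x)>\max(4G_D,2u)\big\},\qquad\Phi=\int\phi\,dP.$$

**Lemma B.5.** *For a survivor $b$ at $x$, and for a patch $D\ni x$,*
$$\Delta_b(x)\le4u+\phi(x),\qquad\Delta_{a_D}(x)\le13\ell G_D+4u+2\phi(x).\tag{9}$$
*Furthermore, $\Phi=\tilde O(B^{-\kappa})$.*

*Proof.* Each patch containing $x$ has $E_D\le4G_D+2u+\phi$. By Lemma B.3, every arm, whether removed or surviving, therefore has $f_a\le M+2u+\phi$. A survivor has $f_b\ge M-2u$. A removed arm has $f_{a_D}\ge M-(12\ell+4)G_D-2u-\phi$. This proves (9).

Take $x\in D$ with $E_D(x)>\max(4G_D,2u)$. Let $k$ be the smallest power of two with $\eta_k\le E_D(x)/2$. Then $2\le k\le n$, and since $\eta_{k/2}\le\sqrt2\,\eta_k$,
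$$2G_D+\eta_k<E_D(x)<3\eta_k.$$
In particular, $\eta_k\ge\max(G_D,u/2)$. Lemma B.4 now gives
$$\Phi\le\sum_{(D,k)}\frac{9\rho\,\ell^7\lambda_D}{B\,\eta_k}.\tag{10}$$
The sum is over the at most $4K\ell^2$ pairs satisfying $\eta_k\ge\max(G_D,u/2)$ and $k\lambda_D>B$.

For such a pair, Lemma B.3, (8) and (9) imply
$$\lambda_D\le\rho C_0(26\ell G_D+8u)^{1+\alpha}+4\rho\Phi\le\rho C_0(42\ell\eta_k)^{1+\alpha}+4\rho\Phi.$$
So each pair falls under at least one of two cases.

*Case 1: $\lambda_D\le8\rho\Phi$.* Since $B\eta_k\ge\ell^{10}/2$, the corresponding term of (10) is at most $144\rho^2\ell^{-3}\Phi$. All such terms together are at most $576K\rho^2\Phi/\ell\le\Phi/2$.

*Case 2: $\lambda_D\le2\rho C_0(42\ell\eta_k)^{1+\alpha}=\tilde O(\delta_k^{1+\alpha})$.* Then $B<k\lambda_D=\tilde O(k^\zeta)$, which gives $\delta_k=\tilde O(B^{-\beta/(\beta+d-\alpha\beta)})$. The corresponding term of (10) is $\tilde O(\delta_k^\alpha/B)=\tilde O(B^{-\kappa})$.

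Thus $\Phi\le\Phi/2+\tilde O(B^{-\kappa})$. Since $\Phi\le K$ is finite, the claim follows. ∎

### B.2 Proof of Theorem 4.3

Condition on a clean past in which phase $n$ has just passed, and consider phase $2n$. The pulled arm is either a survivor at $X_t$ or is marked on a cube containing $X_t$. A given point of a patch $D$ lies in a cube marked for $a_D$ with probability at most $2\ell p_D$. The new contexts are independent of the marks. So the expected regret of the phase is at most
$$\underbrace{2n\sum_b\int_{\{b\text{ survives}\}}\Delta_b\,dP}_{\text{Quantity (I)}}+\underbrace{2n\sum_D2\ell p_D\int_D\Delta_{a_D}\,dP}_{\text{Quantity (II)}}.$$

By (8) and (9), Quantity (I) is at most $2n\cdot K\big(C_0(8u)^{1+\alpha}+2\Phi\big)$.

For Quantity (II), apply (8) with $v=4u$ and $\psi=13\ell G_D+2\phi$ to get
$$\int_D\Delta_{a_D}\,dP\le C_0(8u)^{1+\alpha}+26\rho\ell\lambda_D+4\Phi.$$
Since $p_D\le1$ and $2np_D\lambda_D\le B$, Quantity (II) is $\tilde O(B+nu^{1+\alpha}+n\Phi)$.

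We have $u^{1+\alpha}=\tilde O(\delta_n^{1+\alpha}+B^{-1-\alpha})$, and $\alpha\beta\le d$ implies $\kappa\le1+\alpha$. By Lemma B.5, the phase costs $\tilde O(n^\zeta+B+nB^{-\kappa})$.

The first phase of each run costs at most $1$. By Lemma B.2, only $O(\ell^2)$ phases begin with a clean past. By Lemma B.1, the remaining phases contribute at most $1$ in expectation. Summing and using $n\le T$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4.5

Set
$$G=(100B)^{-\beta/(\beta+1-\alpha\beta)},\qquad h=G^{1/\beta},$$
so that $G^\alpha/h=100BG$. Since $\alpha\beta<1$, we can choose $B_0\ge1$ so that $G^\alpha/h\ge4$. Then $[0,G^\alpha]$ contains $N\ge G^\alpha/(8h)=12.5BG$ disjoint intervals $I_j$ of length $4h$. Let $z_j$ be their centers.

Also $ThG^2=T(100B)^{-1/\zeta(\beta)}$. We choose $c_0$ so that this is at least $40$.

**Instances.** Contexts are uniform and rewards are Bernoulli. In instance $j\in\{0,\dots,N\}$, arm 1 has mean $1/2$, arm 2 has mean $1/2-g_j$, and any other arms have mean $0$. Here
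$$g_0(x)=\tfrac18\big[G+(x-G^\alpha)_+^\gamma\big],\qquad g_j(x)=\tfrac18\big[\chi(|x-z_j|-h)+(x-G^\alpha)_+^\gamma\big]\quad(j\ge1),$$
where $\chi(t)=\min\{\operatorname{sgn}(t)|t|^\beta,\,G\}$.

The function $g_j$ equals $g_0$ outside $I_j$, and differs from it by at most $G/4$ inside $I_j$. The mean of arm 2 always lies in $[1/4,3/4]$. The function $g_0$ is $\gamma$-Hölder with constant $1/8$, and each $g_j$ is $\beta$-Hölder with constant $3/8$.

The margin condition is trivial for $u>1/8$. For $u\le1/8$, only arms 1 and 2 matter, so consider the set $\{0<|g_j|\le u\}$.

- For $j\ge1$, its part inside $I_j$ has length at most $4(8u)^{1/\beta}$.
- The rest, or the whole set when $j=0$, is empty unless $G\le8u$. In that case it has length at most $G^\alpha+(8u)^{1/\gamma}$.

The total is at most $6(8u)^\alpha$. Hence instance $0$ lies in $\mathcal P(\gamma,\alpha)$ and the others lie in $\mathcal P(\beta,\alpha)$.

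**Change of measure.** Let $\mathbb P_j$ be the law of the interaction in instance $j$. Let $n_j$ count the pulls of arm 2 with context in $I_j$. Under $\mathbb P_0$, each pull of arm 2 costs at least $G/8$. So some $j\ge1$ satisfies
$$\mathbb E_0n_j\le\frac{8B}{GN}\le\frac{0.64}{G^2}.$$
Each of these pulls contributes at most $(G/4)^2/(3/16)=G^2/3$ to the relative entropy. By the chain rule, $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le0.64/3$. By Pinsker's inequality, the total variation distance is at most $0.33$.

Let $J=[z_j-h/2,\,z_j+h/2]$. Let $F$ be the event that at least $Th/4$ rounds have $X_t\in J$ and $a_t\ne2$. Under $\mathbb P_0$:

- By Chebyshev's inequality, fewer than $Th/2$ contexts fall in $J$ with probability at most $4/(Th)\le0.1$.
- By Markov's inequality, $n_j>Th/4$ with probability at most $2.56/(ThG^2)\le0.07$.

Thus $\mathbb P_0(F)\ge0.83$, and so $\mathbb P_j(F)\ge1/2$.

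On $J$ we have $g_j\le-G/16$, so every arm other than arm 2 has gap at least $G/16$ there. The regret in instance $j$ is therefore at least
$$\frac12\cdot\frac{Th}{4}\cdot\frac G{16}=\frac{T\,(100B)^{-\kappa(\beta)}}{128}.\qquad∎$$
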